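# On the Spectrum of Data Complexities of Linear Monadic Datalog Queries with LTL Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which data complexities are attained by connected linear monadic datalog queries with the LTL operators ○/○⁻ and ◇/◇⁻, comparing problems under non-uniform AC⁰ Turing reductions. For queries with ◇/◇⁻ only, we give a complete answer: each of them is in AC⁰ or L-hard, and every L-hard problem in NL is equivalent to one of them. We then show that the two kinds of operators together produce new complexities, those of directed reachability within a distance $f(n)$. They include a dense infinite chain of queries that, unconditionally, are outside AC⁰ and neither NC¹-hard nor L-hard. Finally, if reductions may also consult regular languages, we determine the whole spectrum. It consists of NC¹, the L-hard problems in NL, and the distance problems for an explicit class of functions $f$, all of which are $\Omega(\log n)$.

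## 1 Introduction

We study the linear monadic datalog queries with temporal operators introduced by Artale, Gnatenko, Ryzhikov and Zakharyaschev [1]. They are evaluated over timestamped facts, and their body atoms may carry the operators ○/○⁻ (next/previous moment) and ◇/◇⁻ (some later/earlier moment). We speak of *○-queries* and *◇-queries* if only the first or only the second pair is used. All queries below are linear, monadic and connected.

**Example 1.** A chain of devices forms a binary counter. A device flips its bit when it is enabled. The first device is always enabled, and any other should be enabled exactly when its predecessor is enabled and shows 1. Readings are logged at every tick, and the wiring is logged once.

An auditor reads the log of the first device from a reset mark, where it shows 0, to an end mark, where it shows 1. She then rewinds and does the same with a device wired to it, and so on. She reports a fault if a reading is ambiguous or conflicts with the simultaneous reading of a predecessor, as in
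$$\mathit{Fault}(X)\leftarrow \Diamond\Diamond^-\mathit{Wire}(Y,X)\wedge \mathit{Zero}(Y)\wedge \mathit{Enabled}(X).$$

The auditor may follow arbitrarily long chains, so the query looks as hard as graph reachability. However, if she cannot find a fault, any $k$ devices that she reads in turn count from $0$ to $2^k-1$. Getting through more than $\log_2 n$ devices in a log of $n$ ticks therefore proves that she can find one. We shall see that the query is equivalent to reachability within distance $\log n$. It is not in AC⁰, and yet even parity does not reduce to it. ⊣

Classifications of individual queries usually consist of a short list of complexity classes. Connected linear monadic datalog queries without time are in AC⁰ or L-hard [6, 1]. Ontology-mediated queries in $\mathcal{EL}$ are in AC⁰, NL-complete or P-complete [15]. On the other hand, some expressive logics have NP-intermediate problems unless P = NP [7, 12].

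For the temporal queries, the closest work is [1]. It shows that they are in NL, a bound since applied to temporal description logics [4]. It also shows that a connected ○-query is L-hard or equivalent to a regular language, and that the complexity of ◇-queries cannot be determined algorithmically. The queries in that undecidability proof are all in AC⁰ or NL-complete. This leaves a question that is independent of decidability: *which complexities occur at all?*

Let $\mathrm{Dist}_f$ be directed reachability within distance $f(n)$. With hardness and equivalence taken under non-uniform AC⁰ Turing reductions, we prove the following.

- Every connected ◇-query is in AC⁰ or L-hard, and every L-hard problem in NL is equivalent to a connected ◇-query.
- With both kinds of operators, there is a connected query equivalent to $\mathrm{Dist}_f$ for every *admissible* $f$. Admissibility is a time–space constructibility condition, together with $\Omega(\log n)\le f(n)\le n$.
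- These queries contain a dense chain of pairwise inequivalent ones, none of which is in AC⁰, NC¹-hard or L-hard.
- If reductions may also consult regular languages, there is nothing else. Every connected query is in NC¹, L-hard, or equivalent to $\mathrm{Dist}_f$ for an admissible $f$.

The proofs rest on one parameter, the *search depth* $\sigma(n)$. It is the number of moves between objects that an unsuccessful derivation can make when the timestamps lie in $[-n,n]$. If $\sigma$ is finite, it determines the complexity up to regular languages. With ◇ alone, idle time can be compressed, so an unbounded $\sigma$ is at least linear. With both operators, ◇ keeps two objects in contact while ○ counts the ticks, and depth can cost exponentially much time.

Several ingredients are borrowed. Unravelling derivations and inserting them into graphs is standard [6, 15, 1]. The idea of accepting on every defect of an encoding comes from [8, 6], and [1] uses it with timestamps as counters. Our pumping argument adapts the quasimodels of [13].

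Section 2 fixes the notation, and Section 3 relates search depth to data complexity. Sections 4 and 5 treat ◇-queries and the full language. Section 6 lists open questions. Two longer proofs are given in the appendix.

## 2 Preliminaries

A *temporal database* is a finite set of facts $R(\bar e)$ with timestamps in $\mathbb Z$. All relation symbols have positive arity. A *rule* has the form
$$C(X)\leftarrow \mathcal O_1R_1(\bar U_1)\wedge\dots\wedge\mathcal O_sR_s(\bar U_s),$$
where $X$ occurs in the body and each $\mathcal O_i$ is a possibly empty string of operators. Predicates that occur in heads are *IDBs*, and the others are *EDBs*. A body has at most one IDB atom.

A *query* is a pair $Q=(\pi,G)$ of a finite set of rules and an IDB. It is *connected* if the Gaifman graph of every body is connected; this graph joins two variables if they share an atom. The Gaifman graph of a database is defined in the same way, ignoring timestamps.

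Rules apply at all times in $\mathbb Z$. Associate the sets $\{1\}$, $\{-1\}$, $[1,\infty)$, $(-\infty,-1]$ with ○, ○⁻, ◇, ◇⁻, and associate with a string the sum $I$ of the sets of its operators. A prefixed atom holds at $t$ if the atom holds at some time in $t+I$. In particular, $\blacklozenge=\Diamond\Diamond^-$ means "at some time".

An *instance* $(\mathcal D,d)$ consists of a database over the EDBs and an object. It is *positive* if $G(d)$ is derived at time $0$, and *negative* otherwise. Other query times are handled by shifting. An *$n$-instance* has all its timestamps in $[-n,n]$. An instance is encoded with one bit for each possible fact over a set of objects and an interval of times containing $0$. Thus time is unary, as in [1]. We identify $Q$ with the set of its positive instances.

### 2.1 Reductions

Circuits are non-uniform. We write $A\le B$ if $A$ has constant-depth, polynomial-size circuits of unbounded fan-in with oracle gates for $B$. Hardness refers to $\le$ unless stated otherwise. We write $A\le^*B$ if the circuits may also use gates for finitely many fixed regular languages. By [2], this is the same as allowing oracles from NC¹. The associated equivalences are $\equiv$ and $\equiv^*$.

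For nondecreasing $f\colon\mathbb N\to\mathbb N$, the input of $\mathrm{Dist}_f$ is a digraph with $n$ vertices, two vertices $v_s,v_t$ and a number $k\le f(n)$. The question is whether there is a path of length at most $k$ from $v_s$ to $v_t$.

**Lemma 2.** *If $\min(f(n),n)\le (g(n^a)+2)^a$ for some integer $a\ge1$ and all $n\ge2$, then $\mathrm{Dist}_f\le\mathrm{Dist}_g$.*

*Proof.* We may assume $k\le n$. Pad the graph to $n^a$ vertices, add loops, and put $b=g(n^a)+2$. One round of oracle calls and two Boolean matrix products raise a reflexive matrix to any power up to $b$. Since $k\le b^a$, the $k$th power is obtained from the base-$b$ digits of $k$ in constantly many rounds. ∎

### 2.2 Runs and Combs

Using fresh IDBs, we put every rule into one of three forms:

- a *time rule* $C(X)\leftarrow\mathcal O D(X)$, with a single operator;
- an *object rule* $C(X)\leftarrow\beta\wedge D(Y)$, which is *horizontal* if $Y$ is the variable $X$ and *vertical* otherwise;
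- an *initialisation rule* $C(X)\leftarrow\beta$.

Here $\beta$ is a conjunction of prefixed EDB atoms, possibly empty in a horizontal rule. We delete the IDBs from which no sequence of rules leads to an initialisation rule. We assume that $G$ remains, since otherwise $Q$ is empty.

Let $c\ge1$ bound the numbers of variables, atoms and operators in a rule. A *match* of $\beta$ at time $t$ assigns objects to its variables and witnessing facts to its atoms. Whether a fact with timestamp $u$ is a witness depends on time only through its *offset*, which is $u-t$ truncated to $[-c-1,c+1]$.

A *configuration* is a triple $(C,e,t)$ of an IDB, an object and a time. A *step* applies a time rule, or an object rule with a match, and leads from the head to the IDB atom of the body. A configuration is *final* if an initialisation rule matches it. A *run* is a sequence of steps from $(G,d,0)$. It is *accepting* if it ends in a final configuration, and its *height* is its number of vertical steps.

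An instance is positive iff it has an accepting run. A *homomorphism* is a map on objects that preserves facts with their timestamps. It maps steps to steps by the same rules, and final configurations to final ones.

A rule $C(X)\leftarrow\Diamond D(X)$ can be replaced by $C(X)\leftarrow\bigcirc C'(X)$, $C'(X)\leftarrow\bigcirc C'(X)$ and $C'(X)\leftarrow D(X)$, and similarly for ◇⁻. This changes neither the answers nor the possible heights of runs. *Outside Section 4, we assume that this has been done*, so a step changes the time by at most one.

For an $n$-instance with $m$ objects, let $q$ be $m$ times the number of IDBs, and put
$$N(n,m)=n+c+1+q^2+q .$$
A run is *confined* if its times lie in $[-N,N]$, where $N=N(n,m)$.

A *piece* of an object rule is a copy of $\beta$ with distinct objects for distinct variables, in which each atom has a timestamp instead of its prefix. A *comb* of height $K$ is a database with a *spine* of objects $x_0,\dots,x_K$ that consists of:

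- for each $1\le i\le K$, a *link*, which is a piece of a vertical rule with $X=x_{i-1}$ and $Y=x_i$;
- for each $0\le i\le K$, a set of *teeth*, which are pieces of horizontal rules with $X=x_i$.

The remaining objects of each piece are private to it. No two teeth at $x_i$ have the same rule and timestamps. We regard a comb as an instance with $d=x_0$. If it is an $n$-instance, it has at most $(K+1)\,\mathrm{poly}(n)$ objects. A run in it is *spinal* if it has height $K$ and its $i$th vertical step leads from $x_{i-1}$ to $x_i$.

**Lemma 3.** *Every run of height $K$ in an $n$-instance can be unravelled into a comb of height $K$, with at most one piece per step. This comb is an $n$-instance, maps homomorphically to the given instance, and has a spinal run that applies the same rules at the same times.*

*Proof.* Follow the run. For each step by an object rule, add a piece with the timestamps of its match, unless this tooth is already there. Map the objects of the piece as the match does. ∎

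**Lemma 4.** *(a) An instance with an accepting run has a confined accepting run. A comb with a spinal run has a confined spinal run.*

*(b) If the heights of the runs in an instance are bounded, then they are at most $q(2N+1)$.*

The proof, in Appendix A, is the hill-cutting argument for one-counter automata [19], which also gives the NL bound in [1].

## 3 Search Depth and Data Complexity

The *search depth* of $Q$ is the nondecreasing function
$$\sigma(n)=\sup\{\text{height of a run in a negative $n$-instance}\}\in\mathbb N\cup\{\infty\}.$$
For configurations $\kappa,\kappa'$, write $\kappa\leadsto\kappa'$ if a sequence of non-vertical steps inside $[-N,N]$ leads from $\kappa$ to $\kappa'$.

**Theorem 5.** *Let $Q$ be a connected query.*

*(i) If $\sigma(n)=\infty$ for some $n$, then $Q$ is L-hard.*

*(ii) Otherwise, $\mathrm{Dist}_\sigma\le Q\le^*\mathrm{Dist}_\sigma$. If, in addition, $\leadsto$ is computable in AC⁰, then $Q\equiv\mathrm{Dist}_\sigma$.*

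Both lower bounds use the same construction. Let $\mathcal U$ be a negative comb of height $K$, with timestamps in $[-n,n]$ and a spinal run. By Lemma 4, some spinal run ends in $(C,x_K,\tau)$ with $|\tau|\le\mathrm{poly}(n+K)$. A sequence of rules leads from $C$ to an initialisation rule. By instantiating their bodies, we get a fixed database $\mathcal E_C$ with an object $e_C$ such that $(C,e_C,0)$ reaches a final configuration.

Divide the links of $\mathcal U$ into $k$ nonempty consecutive *blocks*, each taken together with the teeth at its spine objects. Let $H$ be a digraph with a loop at every vertex. For every edge $(u,v)$ of $H$ and every $1\le j\le k$, take a fresh copy of block $j$ and rename its first and last spine objects to $(u,j-1)$ and $(v,j)$. Let $\mathcal D_H$ be the union of these copies.

Let $\mathcal D_H^+$ also contain a copy of $\mathcal E_C$, shifted in time by $\tau$, with $e_C$ renamed to $(v_t,k)$. In both databases, $d=(v_s,0)$. With $\mathcal U$ hard-wired, $\mathcal D_H^+$ is computed from $H,v_s,v_t$ by a constant-depth circuit of size $\mathrm{poly}(n+K+|H|)$.

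**Lemma 6.** *If $H$ has a walk of length $k$ from $v_s$ to $v_t$, then $\mathcal D_H^+$ is positive. If $\mathcal D_H^+$ is positive, then some run in $\mathcal D_H$ ends at an object whose Gaifman distance from $(v_t,k)$ in $\mathcal D_H$ is less than $c$.*

*Proof.* A walk gives a copy of $\mathcal U$, whose spinal run continues to acceptance in $\mathcal E_C$.

For the second claim, note that $\mathcal D_H$ maps homomorphically to $\mathcal U$ and so is negative. Hence some match in an accepting run of $\mathcal D_H^+$, possibly the final one, uses a fact outside $\mathcal D_H$. Stop the run just before the first such match. That match is connected and has at most $c$ variables. The only object shared by $\mathcal D_H$ and the copy of $\mathcal E_C$ is $(v_t,k)$, and the claim follows. ∎

*Proof of Theorem 5.* (i) Let $H$ be an undirected graph with $k$ vertices. Since $\sigma(n)=\infty$ for a fixed $n$, Lemma 3 gives a comb $\mathcal U$ as above of height $k$. Make each link a block. Runs do not leave a connected component of the Gaifman graph. So, by Lemma 6, $\mathcal D_H^+$ is positive iff $v_s$ and $v_t$ are connected. This problem is L-hard [14].

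(ii) *Lower bound.* We must prevent runs from following the edges of $H$ backwards. To do so, we choose a comb that leaves no room for a detour. Define the *weight* of a vertical rule as the Gaifman distance between $X$ and $Y$ in its body; it lies in $[1,c]$. The weight of a run or a block is the total weight of its vertical steps or links.

Let $H$ have $n$ vertices, and put $K_0=\min(\sigma(n),n)$. Lemma 3 gives a negative $n$-instance $\mathcal U_0$ of polynomial size with a run of height $K_0$. Its runs have height at most $\sigma(n)<\infty$, and hence polynomial height by Lemma 4(b). Choose a run in $\mathcal U_0$ of *maximum weight* $W$, and unravel it into a comb $\mathcal U$ of height $K$. Then $K_0\le W\le cK$ and $K\le\mathrm{poly}(n)$.

For any $1\le k\le K_0/c^2$, divide $\mathcal U$ into $k$ blocks of at least $c$ links each. Suppose that $\mathcal D_H^+$ is positive. There are homomorphisms $\mathcal D_H\to\mathcal U\to\mathcal U_0$, so every run in $\mathcal D_H$ has weight at most $W$. It therefore ends within distance $W$ of $(v_s,0)$. By Lemma 6, the distance from $(v_s,0)$ to $(v_t,k)$ is less than $W+c$.

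A shortest path between these objects traverses copies of blocks from end to end. Each traversal costs at least the weight of the block, which is at least $c$. The path traverses a copy of every block forwards, at a total cost of at least $W$. Hence it traverses none backwards, and so describes a walk of length $k$ from $v_s$ to $v_t$ in $H$.

Together with Lemma 6, this gives $\mathrm{Dist}_g\le Q$ for $g(n)=\lfloor K_0/c^2\rfloor$. By Lemma 2, $\mathrm{Dist}_\sigma\le Q$.

*Upper bound.* For an $n$-instance, put $V=q(2N+1)$ and $K=\min(\sigma(n),V)$. By Lemma 4, the instance is positive iff it has

- a confined accepting run of height at most $K$, or
- a confined run of height $K+1$, accepting or not.

For an object $e$, form the word over the positions $[-N,N]$ whose letter at $t$ lists the horizontal rules that match at $e$ and $t$. This word is computable in AC⁰. Once $t$ and $t'$ are marked in it, a fixed two-way nondeterministic finite automaton decides $(C,e,t)\leadsto(C',e,t')$. So $\leadsto$ is computed by gates for regular languages.

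Now form the graph on the $V$ configurations with times in $[-N,N]$ whose edges are "$\leadsto$, then a vertical step". Both conditions above are questions about its walks of length at most $K+1$. They are answered by calls to $\mathrm{Dist}_{\sigma+1}$ on a layered version of this graph, which has at least $n$ vertices. Lemma 2 completes the reduction. Regular languages were used only to compute $\leadsto$. ∎

## 4 The Spectrum for Queries with ◇

**Theorem 7.** *(i) Every connected ◇-query is in AC⁰ or L-hard.*

*(ii) For every language $\mathcal P\subseteq\Sigma^*$ in NL other than $\emptyset$ and $\Sigma^*$, there is an L-hard connected ◇-query that is equivalent to $\mathcal P$ under logspace many-one reductions.*

**Corollary 8.** *A problem is $\equiv$-equivalent to a connected ◇-query iff it is in AC⁰ or $\equiv$-equivalent to an L-hard problem in NL.*

Indeed, the bits and the length of the output of a logspace function can be obtained from any L-hard oracle. So logspace equivalence of two L-hard problems implies $\equiv$.

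If L ≠ NL, then NL contains a problem that is neither in L nor NL-complete under logspace reductions (Ladner's theorem at this level; see [16]). By (ii), some connected ◇-query then has the same property.

We begin with (i). In this section, time rules keep their operators ◇ and ◇⁻.

**Lemma 9.** *For a ◇-query, any sequence of non-vertical steps can be replaced by one with the same ends whose length is bounded by a constant depending only on $\pi$.*

*Proof.* Take a shortest such sequence, and let its $i$th time step go from $t_{i-1}$ to $t_i$ by a rule $r_i$. Suppose $r_i=r_j$ with $i<j$. If this is a ◇-rule, then $t_j\le t_{i-1}$, since otherwise $r_i$ could go directly to $t_j$. If it is a ◇⁻-rule, then $t_j\ge t_{i-1}$.

Hence the rules in a stretch of time steps in one direction are distinct. Moreover, a pair $(r_i,r_{i+1})$ of opposite directions cannot recur as $(r_j,r_{j+1})$. If $r_i$ is the ◇-rule, this would give $t_j\le t_{i-1}<t_i\le t_{j+1}<t_j$, and the other case is symmetric. So the number of time steps is bounded. No IDB is repeated within a stretch without time steps. ∎

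*Proof of Theorem 7(i).* Suppose $\sigma$ is bounded by a constant $K$. An instance is positive iff it has an accepting run of height at most $K$ or a run of height $K+1$. By Lemma 9, only finitely many sequences of rules need be considered. The existence of a run with a given sequence of rules is a temporal conjunctive query, and these are in AC⁰ [1, Section 2].

Suppose $\sigma$ is not bounded. By Lemmas 9 and 3, for every $K\ge1$ there is a negative comb with $O(K)$ facts and a run of height $K$ with $O(K)$ steps. List the timestamps of the facts and the times of the run in increasing order. Keeping $0$ fixed, shorten every gap in this list that exceeds $c$ to $c$.

The sets $I$ of a ◇-query are $\{0\}$, $\mathbb Z$, $[a,\infty)$ and $(-\infty,-a]$, with $1\le a\le c$. So the run survives. The map from the new times to the old ones extends to a strictly increasing map $\mathbb Z\to\mathbb Z$. Such a map preserves every condition $u-t\in I$, and hence takes accepting runs to accepting runs. The new comb is therefore a negative $O(K)$-instance.

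Thus $\sigma(n)=\Omega(n)$. By Theorem 5 and Lemma 2, $Q$ is L-hard if $\sigma$ takes the value $\infty$, and NL-hard otherwise. ∎

For (ii), the difficulty is that a run remembers only one object and one moment, and cannot refer to the next moment. We let the data supply shifts on the timestamps, and accept whenever these shifts are inconsistent.

*Proof of Theorem 7(ii).* By [10], $\mathcal P$ is accepted by a two-way nondeterministic finite automaton $M$ with some number $k$ of heads. Its tape is $w_0w_1\dots w_{n+1}$, where $w_0={\vdash}$ and $w_{n+1}={\dashv}$. We may assume that $M$ starts with all heads on $\dashv$, moves one head at a time, and never leaves the tape. Let $\Gamma=\Sigma\cup\{\vdash,\dashv\}$.

The EDBs are a binary $R$, unary $P_0,\dots,P_k$, and unary $A_\gamma$ for $\gamma\in\Gamma^k$. An object $x$ has *label* $\gamma$ if $\blacklozenge A_\gamma(x)$. It is *proper* if it has a label and satisfies $\blacklozenge P_j(x)$ for every $j$.

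We describe $\pi$ as a nondeterministic procedure, with one IDB for each control point. An instruction leading from $C$ to $D$ is translated as follows, with disjunctions expanded into several rules.

| Instruction | Rules |
|---|---|
| test $\varphi$ | $C(X)\leftarrow\varphi\wedge D(X)$ |
| jump | $C(X)\leftarrow\blacklozenge D(X)$ |
| roam | $C(X)\leftarrow D(X)$ and $C(X)\leftarrow(\blacklozenge R(X,Y)\vee\blacklozenge R(Y,X))\wedge\mathrm{proper}(Y)\wedge C(Y)$ |
| accept | $C(X)\leftarrow\blacklozenge P_0(X)$ |

The procedure first tests that $d$ is proper. Let $Z$ be the component of $d$ in the undirected graph that $\blacklozenge R$ induces on the proper objects. Then *jump* keeps the object and chooses any time, while *roam* keeps the time and chooses any object of $Z$. Next, the procedure either looks for a fault or simulates $M$.

**Faults.** Each of the following faults, for $x,y,z\in Z$, is detected by the sequence *roam; jump; test $\varphi$; roam; test $\psi$; accept*. Here $p_j(x)$ is a time at which $P_j(x)$ holds, and $\varepsilon$ abbreviates $\blacklozenge R(X,Y)\wedge\mathrm{proper}(Y)$.

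| | Fault | $\varphi$ | $\psi$ |
|---|---|---|---|
| 1 | $p_j(x)$ is not unique | $P_j(X)\wedge\Diamond P_j(X)$ | true |
| 2 | $p_j(x)<p_0(x)$ | $P_j(X)\wedge\Diamond P_0(X)$ | true |
| 3 | $\blacklozenge R(x,y)$ and $p_j(y)\le p_j(x)$ | $\varepsilon\wedge P_j(Y)\wedge(P_j(X)\vee\Diamond P_j(X))$ | true |
| 4 | $\blacklozenge R(x,y)$ and $p_j(x)<p_i(z)<p_j(y)$ | $\varepsilon\wedge\Diamond^-P_j(X)\wedge\Diamond P_j(Y)$ | $P_i(X)$ |
| 5 | $p_j(x)=p_0(z)$, and $x,z$ have labels $\gamma,\gamma'$ that differ in a coordinate other than $j$ | $P_j(X)\wedge\blacklozenge A_\gamma(X)$ | $P_0(X)\wedge\blacklozenge A_{\gamma'}(X)$ |

The indices $i,j$ range over $[0,k]$ and coordinates over $[1,k]$. So fault 5 with $j=0$ covers all $\gamma\ne\gamma'$.

Suppose there is no fault. Let $r_j(x)$ be the rank of $p_j(x)$ among the times $p_i(z)$ with $z\in Z$. As faults 3 and 4 are absent, every $r_j$ increases by exactly one along every $R$-edge in $Z$. Since $Z$ is connected, this has two consequences:

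- the difference $\delta_j=r_j(x)-r_0(x)$ does not depend on $x$;
- the *positions* $r_0(x)$, for $x\in Z$, form an interval $\Pi$.

The absence of fault 2 gives $\delta_j\ge0$. By the absence of fault 5, each position $r$ has a unique label $\lambda(r)$, and
$$\lambda(r)\text{ and }\lambda(r+\delta_j)\text{ agree outside coordinate }j\text{ whenever }r,\ r+\delta_j\in\Pi.\tag{1}$$

**Simulation.** Let $\mathrm{right}_j$ be *jump; test $P_j(X)$; roam; test $P_0(X)$*. It leads from an object at position $r$ exactly to the objects at position $r+\delta_j$. Exchanging the two tests gives $\mathrm{left}_j$, which subtracts $\delta_j$.

The simulation begins with a *scan*. It tests that $d$ has label $(\vdash,\dots,\vdash)$. It then repeatedly executes $\mathrm{right}_1,\dots,\mathrm{right}_k$ and tests that the label is $(a,\dots,a)$ for some $a\in\Sigma\cup\{\dashv\}$, until $a={\dashv}$. After the scan, the procedure runs $M$. It reads the symbols under the heads from the current label, moves head $j$ by $\mathrm{right}_j$ or $\mathrm{left}_j$, and accepts if $M$ does.

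Without faults, the positions visited by the scan are determined by the instance. Suppose the scan succeeds and spells $w_0\dots w_{n+1}$. For $\bar u\in[0,n+1]^k$, put $\rho(\bar u)=r_0(d)+\sum_j u_j\delta_j$. This number lies between the first and last positions of the scan, so it is in $\Pi$. By (1), coordinate $i$ of $\lambda(\rho(\bar u))$ depends only on $u_i$. Its value on the diagonal is known from the scan, so
$$\lambda(\rho(\bar u))=(w_{u_1},\dots,w_{u_k}).$$
Hence $M$ is simulated faithfully. An instance is thus positive iff $d$ is proper and either there is a fault, or the scan succeeds and $w_1\dots w_n\in\mathcal P$.

**Reductions.** The set $Z$ is computable in logspace [17], and hence so are the faults, the ranks and the scan. This reduces $Q$ to $\mathcal P$, with two fixed words as outputs when the answer is already known.

Conversely, let $w_1\dots w_n$ be given, and put $w_i={\dashv}$ for $i>n$. Let $m_1,\dots,m_k$ be the first $k$ primes above $n+1$. Put $\delta_0=0$. For $j\ge1$, choose $\delta_j\in[1,m_1\cdots m_k]$ congruent to $1$ modulo $m_j$ and to $0$ modulo the other primes. These numbers are polynomial in $n$ and can be found in logspace.

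The objects are $0,\dots,(n+1)\sum_j\delta_j$, with $d=0$. Object $r$ has $P_j$ at time $r+\delta_j$. At time $0$, it has the label $(w_{r\bmod m_1},\dots,w_{r\bmod m_k})$ and, unless it is the last object, an $R$-edge to $r+1$. There is no fault, and the scan spells the given word. This reduces $\mathcal P$ to $Q$.

Finally, a word outside $\mathcal P$ gives a negative instance in which *roam* can cross an edge arbitrarily often. So $Q$ is L-hard by Theorem 5(i). ∎

## 5 The Spectrum for Queries with ○ and ◇

A nondecreasing function $f\colon\mathbb N\to\mathbb N$ is *admissible* if

1. $f(n)\le n$, and there is an integer $a$ such that $f(2^{ak})\ge k$ for all $k$;
2. a nondeterministic Turing machine accepts $\{(n,k)\mid k\le f(n)\}$, with $n$ in binary, simultaneously in time $\mathrm{poly}(n+k)$ and space $\mathrm{poly}(k+\log n)$.

**Theorem 10.** *(i) Every connected query $Q$ is in NC¹, or is L-hard, or satisfies $\mathrm{Dist}_f\le Q\le^*\mathrm{Dist}_f$ for an admissible $f$.*

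*(ii) For every admissible $f$, there is a connected query $Q\equiv\mathrm{Dist}_f$.*

*Up to $\equiv^*$, the connected queries are therefore exactly the problems in NC¹, the problems $\mathrm{Dist}_f$ with $f$ admissible, and the L-hard problems in NL.*

The last sentence follows from (i), (ii) and Corollary 8. The three groups are not disjoint: for instance, $f(n)=n$ is admissible. Part (i) rests on the next lemma, proved in Appendix B.

**Lemma 11.** *If the search depth of a connected query is not bounded by a constant, then $\min(\sigma(n),n)$ is admissible. In particular, $\sigma(n)=\Omega(\log n)$.*

To obtain (i), apply Theorem 5. If $\sigma$ is bounded, then $\mathrm{Dist}_\sigma$ is in AC⁰, so $Q$ is in NC¹. If $\sigma$ takes the value $\infty$, then $Q$ is L-hard. In the remaining case, take $f(n)=\min(\sigma(n),n)$ and use Lemmas 11 and 2.

We turn to (ii). A *tile system* has a finite set of tiles, divided into *left*, *inner* and *right* ones, a set $\Theta_0$ of left tiles, and two binary relations Hor and Ver on tiles. In a pair from Hor, the first tile is not right and the second is not left. Ver only relates tiles of the same kind.

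A *row* is a Hor-path from a left tile to a right tile. A *picture* is a sequence of rows of equal width that begins with a tile from $\Theta_0$, and in which each tile is Ver-related to the corresponding tile of the next row. There is no extra condition on the last row. Let $h(w)$ be the supremum of the numbers of rows in pictures of width at most $w$, or $0$ if there are none.

Given a tile system, consider the following connected query with goal $G$:
$$
\begin{aligned}
G(X)&\leftarrow T_\theta(X)\wedge F(X) &&\theta\in\Theta_0,\\
F(X)&\leftarrow T_\theta(X)\wedge\bigcirc T_{\theta'}(X)\wedge\bigcirc F(X) &&(\theta,\theta')\in\mathrm{Hor},\\
F(X)&\leftarrow T_\theta(X)\wedge B(X) &&\theta\text{ right},\\
B(X)&\leftarrow T_\theta(X)\wedge\bigcirc^- B(X) &&\theta\text{ not left},\\
B(X)&\leftarrow T_\theta(X)\wedge R(X,Y)\wedge T_{\theta'}(Y)\wedge F(Y) &&\theta,\theta'\text{ left},\\
F(X)&\leftarrow T_\theta(X)\wedge T_{\theta'}(X) &&\theta\ne\theta',\\
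F(X)&\leftarrow \blacklozenge R(Y,X)\wedge T_\theta(Y)\wedge T_{\theta'}(X) &&(\theta,\theta')\notin\mathrm{Ver}.
\end{aligned}
$$

**Lemma 12.** *If $h$ is finite everywhere, this query is $\equiv$-equivalent to $\mathrm{Dist}_h$.*

*Proof.* We show that $h(n+1)-1\le\sigma(n)\le h(n+1)$.

Given a picture of width at most $n+1$, write its $i$th row on the timeline of an object $x_i$, starting at time $0$. Add the facts $R(x_i,x_{i+1})$ at time $0$. Neither initialisation rule matches anywhere, so the instance is negative. A run from $x_1$ visits all the objects, which gives the first inequality.

Now take a run of height $k$ in a negative $n$-instance. Whenever it is in $(F,e,t)$, the object $e$ has exactly one tile at $t$, for otherwise the sixth rule would accept. So, before each vertical step, the run reads a row starting at time $0$. It then returns over the same tiles, and can make the vertical step only at time $0$. By the seventh rule, consecutive rows are Ver-related wherever both are defined. As Ver preserves kinds, they have equal width. They form a picture with $k$ rows and width at most $n+1$.

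A sequence of non-vertical steps moves forwards in time and then backwards. So $\leadsto$ is a disjunction, over turning points, of conjunctions of rule tests, and is in AC⁰. Theorem 5 and Lemma 2 now apply. ∎

**Example 13.** To formalise Example 1, let a tile carry bits $b$ (value), $e$ (enabled) and $i$ (first device), where $i=1$ implies $e=1$. Left tiles have $b=0$ and right tiles have $b=1$. Hor requires $b'=b\oplus e$ and $i'=i$, while Ver requires $e'=b\wedge e$ and $i'=0$. The set $\Theta_0$ consists of the left tile with $i=1$.

This is the familiar counter picture [9]. With $k$ rows, its columns count modulo $2^k$ from $0$ to $2^k-1$. Hence $h(w)=\lfloor\log_2w\rfloor$. ⊣

*Proof of Theorem 10(ii).* For $k\ge1$, let $T(k)=\min\{n\mid f(n)\ge k\}$, so that $k\le T(k)\le2^{ak}$. Consider a one-tape nondeterministic machine $M$ that, on a blank tape of $j$ cells with marked ends,

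- computes $k=\lfloor j^{1/b}\rfloor$ and guesses $n\le2^{ak}$ in binary;
- counts from $0$ to $n$;
- runs the machine for $f$ on $(n,k)$, and idles after accepting.

If the constant $b$ and the tape alphabet are large enough, $j$ cells suffice. Every accepting computation takes at least $T(k)$ steps, and some accepting computation takes $\mathrm{poly}(T(k))$ steps.

We use tiles with two layers. On the first layer, each row carries a pair $(u,v)$, written in unary on two tracks. The first row carries $(1,1)$. The pair $(u,v)$ is followed by $(u-1,v)$ if $u>1$, and by $(v+1,v+1)$ otherwise. The rows thus form *strips* of $1,2,3,\dots$ rows, of which the last may be incomplete. Every tile records whether its row opens a strip ($u=v$) and whether it closes one ($u=1$).

On the second layer, the columns of the $j$th strip are consecutive configurations of $M$ on $j$ cells. The left column is initial and the right one is accepting. All these conditions are expressible by Hor, Ver and $\Theta_0$ in the usual way. A tile also records the track symbols of its horizontal neighbours, and the transition, if any, that affects its cell.

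If a picture of width at most $w$ has a complete $j$th strip, then $w\ge T(\lfloor j^{1/b}\rfloor)$, and so $j<(f(w)+1)^b$. Hence $h(w)\le(f(w)+1)^{2b}$.

Conversely, if $k=f(n)\ge1$, then $k\le T(k)\le n$. The first $k^b$ strips can therefore be completed with a common width polynomial in $n$, which gives $h(\mathrm{poly}(n))\ge f(n)$. By Lemma 2, $\mathrm{Dist}_h\equiv\mathrm{Dist}_f$, and Lemma 12 supplies the query. ∎

Circuit lower bounds turn Theorem 10 into unconditional separations.

**Corollary 14.** *There are connected queries $Q_\alpha$, for rational $0<\alpha<1$, such that $Q_\alpha\le Q_{\alpha'}$ iff $\alpha\le\alpha'$. None of them is in AC⁰, and parity reduces to none of them. In particular, none is NC¹-hard or L-hard.*

*Proof.* The function $f_\alpha(n)=2^{\lfloor\lfloor\log_2n\rfloor^\alpha\rfloor}$, with $f_\alpha(0)=0$, is admissible. Take $Q_\alpha\equiv\mathrm{Dist}_{f_\alpha}$. Clearly, $\alpha\le\alpha'$ implies $Q_\alpha\le Q_{\alpha'}$. By repeated squaring, every problem that reduces to $Q_\alpha$ has polynomial-size circuits of depth $O(\log^\alpha n)$.

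Let $\alpha<\alpha'$. For large $n$, the parity of $m=f_{\alpha'}(n)$ bits is an instance of $\mathrm{Dist}_{f_{\alpha'}}$: take $m+1$ layers of two vertices and pad to $n$ vertices. By Håstad's theorem [11], circuits of depth $\Delta$ for this parity have size $2^{\Omega(m^{1/(\Delta-1)})}$. For $\Delta=O(\log^\alpha n)$, we have
$$m^{1/(\Delta-1)}=2^{\Omega(\log^{\alpha'-\alpha}n)}=\omega(\log n).$$
So $Q_{\alpha'}\not\le Q_\alpha$, and in particular $Q_{\alpha'}$ is not in AC⁰. The same calculation with $m=n$ shows that parity does not reduce to $Q_\alpha$. ∎

Both kinds of operators are needed here. By Theorem 7, no $Q_\alpha$ is equivalent to a connected ◇-query. A connected ○-query is L-hard or equivalent to a regular language [1, Section 5]. If it is outside AC⁰, then counting modulo some prime reduces to it [3]. Such counting needs size $2^{\Omega(n^{1/(2\Delta)})}$ at depth $\Delta$ [18], so it does not reduce to $Q_\alpha$.

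By padding, $Q_\alpha\in\mathrm{ACC}^0$ would give ACC⁰-circuits of quasipolynomial size for all of NL. Unless those exist, $Q_\alpha$ falls into none of the four cases of the classification in [1].

Finally, Example 1 is a weakest query of finite but unbounded search depth.

**Corollary 15.** *If a connected query $Q$ has finite but unbounded search depth, then the query of Example 13 reduces to $Q$. The latter has polynomial-size circuits of depth $O(\log\log n)$, but none of depth $o(\log\log n/\log\log\log n)$.*

*Proof.* The first claim follows from Theorem 5 and Lemmas 2, 11 and 12. The upper bound is repeated squaring. For the lower bound, depth-$\Delta$ circuits for reachability within distance $k\le n^{1/5}$ have size $n^{\Omega(k^{1/\Delta}/\Delta)}$ [5]. Take $k=\lfloor\log_2 n\rfloor$. ∎

## 6 Conclusions and Future Work

We have determined the data complexities of connected ◇-queries up to $\equiv$, and those of all connected linear monadic queries up to $\equiv^*$. The two kinds of operators together give a dense hierarchy that neither gives alone. Three questions remain open.

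1. The reductions in Theorem 5 hard-wire a comb for each input length. Does the dichotomy of Theorem 7(i) hold under uniform reductions?
2. A connected query with both kinds of operators and bounded search depth reduces to regular languages. Is it always $\equiv$-equivalent to one?
3. Without linearity, combs become trees. Does a parameter like search depth still determine the complexity of the queries that are not L-hard?

## A Proofs for Section 2

*Proof of Lemma 4.* Call $(C,e)$ the *state* of $(C,e,t)$, so that there are $q$ states. Put $b=n+c+1$. The available steps and the finality of a configuration do not depend on $t$ as long as $t\ge b$.

Suppose a run is at time $N=b+q^2+q$ at some position $p$; the case of $-N$ is symmetric. For $t\in[b,N]$, let $a_t$ be the last position up to $p$ with time $t$. Let $z_t$ be the first position from $p$ on with time $t$, if there is one. From $a_t$ until $z_t$, or until the end if $z_t$ is undefined, the run stays at times at least $t$.

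There are $q^2+q+1$ values of $t$, so one of two cases occurs.

- *More than $q$ of the $z_t$ are undefined.* For two such times $t<t'$, the states at $a_t$ and $a_{t'}$ agree. The segment between these positions can be deleted or repeated, shifting the rest of the run in time.
- *More than $q^2$ of the $z_t$ are defined.* For two such times $t<t'$, the states agree both at $a_t,a_{t'}$ and at $z_{t'},z_t$. These two segments can be deleted or repeated together, shifting the part between them.

Everything that is shifted stays at times at least $b$, so the result is a run. It has the same last state, and it is accepting if the original run was. A spinal run never returns to an object it has left. So its deleted segments contain no vertical steps, and it remains spinal. Deletion shortens the run, and iterating it proves (a).

If heights are bounded, the segments contain no vertical steps, because they can be repeated. So every height is attained by a confined run. No configuration is the source of two vertical steps of that run, since the cycle between them could be repeated. There are $q(2N+1)$ configurations with times in $[-N,N]$, which proves (b). ∎

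## B Proofs for Section 5

*Proof of Lemma 11.* Fix $K\ge1$. We describe negative combs of height $K$ by sequences of snapshots of $O(K)$ bits each. A comb may have many teeth, each with facts at distant times. As in a quasimodel, a snapshot records only which kinds of teeth are present.

**Snapshots.** Consider a comb, here with repeated teeth allowed, in which some configurations are *marked*. The *type* of an object $e$ at time $t$ is the set of IDBs $C$ such that $(C,e,t)$ is marked. The *view* of a piece at $t$ consists of its rule, the offsets of its atoms from $t$, and the types of its private objects at $t$. The number of possible views depends only on $\pi$.

A *snapshot* consists of

- a type for each $x_i$;
- a view of a vertical rule for each of the $K$ links;
- a set of views of horizontal rules for each $x_i$;
- a set of *listed steps* $(i,r)$, where $r$ is a time rule or an object rule.

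The step $(i,r)$ applies $r$ at $x_i$ at the current time, and leads to $x_{i+1}$ if $r$ is vertical. There are $S=2^{O(K)}$ snapshots.

A snapshot $s$ defines a database $\mathcal D_s$ of size $O(K)$. It has one piece for each view, with the offsets as timestamps, and is marked at time $0$ according to the types. We use the following observation.

> (∗) Suppose a marked comb has exactly the types and views of $s$ at time $t$. Then there are type-preserving maps from the comb to $\mathcal D_s$ and back that fix the spine, and carry matches at time $t$ to matches at time $0$ and back.

One map sends each piece to its view, and the other chooses a piece for each view. They preserve matches because matches depend on time only through offsets.

Call $s$ *sound* if the following hold in $\mathcal D_s$ at time $0$: object rules lead from marked configurations only to marked ones, no marked configuration is final, and every listed step by an object rule is possible. Soundness is decidable in time $\mathrm{poly}(K)$.

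**Certificates.** Types $\mu,\mu'$ at consecutive times are *coherent* if

- $C\in\mu$ implies $D\in\mu'$, for each rule $C(X)\leftarrow\bigcirc D(X)$;
- $C\in\mu'$ implies $D\in\mu$, for each rule $C(X)\leftarrow\bigcirc^-D(X)$.

A view $v'$ *follows* a view $v$ if they have the same rule, corresponding types are coherent, and the offsets of each atom in $v$ and $v'$ are the truncations of $z$ and $z-1$ for some integer $z$.

An *$n$-certificate* on a finite interval $J\supseteq[-n,n]$ is a sequence $(s_t)_{t\in J}$ of sound snapshots with three properties.

- **(C1)** The type of $x_0$ in $s_0$ contains $G$. All offsets are $\ge0$ in $s_{-n}$ and $\le0$ in $s_n$.
- **(C2)** In consecutive snapshots, the types of each $x_i$ are coherent, and the later view of each link follows the earlier one. At each $x_i$, every earlier tooth view is followed by some later one, and every later one follows some earlier one.
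- **(C3)** The listed steps stay inside $J$. More of them leave $(G,x_0,0)$ than enter it. Only configurations at $x_K$ are entered more often than they are left.

Let $N^*(n)$ be $N(n,m)$ for the largest number $m$ of objects in a comb of height $K$ with timestamps in $[-n,n]$ and no repeated teeth. It is nondecreasing in $n$ and polynomial in $n+K$.

**Claim.** *For every finite interval $J\supseteq[-N^*(n),N^*(n)]$, there is an $n$-certificate on $J$ iff $\sigma(n)\ge K$.*

Suppose $\sigma(n)\ge K$. Lemmas 3 and 4 give a negative comb with a confined spinal run, from which we remove all cycles. Mark the configurations reachable from $(G,x_0,0)$, list the steps of this run, and take the snapshots at the times in $J$. They are sound by (∗), and (C1)–(C3) hold by construction.

Conversely, take a certificate. A *thread* at $x_i$ chooses a tooth view at $x_i$ from every $s_t$ so that each follows the preceding one. By (C2), every tooth view lies on a thread. The views of each link also form a thread.

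By (C1), the offset of an atom along a thread is $0$ at a unique time $u\in[-n,n]$. At every $t\in J$, it is then the truncation of $u-t$. So each thread defines a piece with timestamps in $[-n,n]$, marked throughout $J$. Together these pieces form a comb $\mathcal U'$, possibly with repeated teeth, that has exactly the types and views of $s_t$ at each $t\in J$.

By (∗), soundness and coherence, every run of $\mathcal U'$ inside $J$ visits only marked configurations. So none is accepting. Let $\mathcal U\subseteq\mathcal U'$ keep one copy of each tooth. It has no confined accepting run, and is therefore negative by Lemma 4. As $\mathcal U'$ maps homomorphically to $\mathcal U$, it is negative too.

By (∗), the listed steps are steps of $\mathcal U'$. Consider the set of configurations that they reach from $(G,x_0,0)$. No listed step leaves this set, so the sum over it of out-degree minus in-degree is at most $0$. By (C3), the set contains a configuration at $x_K$. Thus $\mathcal U'$ has a run of height $K$, and the claim is proved.

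**Constructibility.** To verify $\sigma(n)\ge K$, guess a certificate on $[-N^*(n),N^*(n)]$ from left to right. Checking it requires only three consecutive snapshots and the current time in binary. This takes time $\mathrm{poly}(n+K)$ and space $\mathrm{poly}(K+\log n)$. Testing $K\le n$ as well gives condition 2 of admissibility.

**Growth.** Put $B=S^2+1$, and suppose $\sigma(n)\ge K$ for some $n>B$. Take an $n$-certificate on $[-n-N^*(n),\,n+N^*(n)]$. There are $0<t<u<n$ with $(s_t,s_{t+1})=(s_u,s_{u+1})$. Delete $s_{t+1},\dots,s_u$.

Every triple of consecutive snapshots in the new sequence occurs in the old one. The triple around $0$ and the two ends are unchanged. So (C2) and (C3) persist. Repeat until the original $s_n$ stands at a position at most $B$, and do the same to the left of $0$.

Offsets never increase along a thread, so (C1) now holds with $B$ in place of $n$. The remaining interval contains $[-N^*(B),N^*(B)]$. By the claim, $\sigma(B)\ge K$.

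If $\sigma$ is not bounded, it follows that $\sigma(2^{O(K)})\ge K$ for every $K\ge1$. This gives condition 1 of admissibility. ∎
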